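\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mus}{\mu_{\mathrm{s}}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{On the Optimality of Minimal Spreading for Service Rate under Exponential Waiting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate of a distributed storage system depends on how a file is spread over its nodes. Noori, Soljanin and Ardakani showed that minimal spreading, i.e., replication, maximizes this rate among quasi-symmetric allocations, under both fixed-size and probabilistic access. Their model has i.i.d.\ exponential waiting times and a storage budget that is an integer multiple of the file size. In this paper, we give a simpler proof that uses one elementary integral and linearity of expectation. It needs no order statistics or binomial identities, and it treats both access models at once. It also proves more in the same model: whenever all nodes are accessed with the same positive probability, minimal spreading is strictly better than every other allocation, quasi-symmetric or not.
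\end{abstract}

\section{Introduction}
A distributed storage system (DSS) keeps a file in redundant form on several nodes, so that a user who reaches only some of them may still download it. A given storage budget can be spent on a few full copies, on many small coded pieces, or on pieces of unequal sizes. This choice affects both whether a download succeeds and how long it takes.

Several works study the probability of successful recovery \cite{leong2012,sardari}, for which the best allocation varies with the system parameters. The mean download time, with all nodes available and exponential waiting times, is studied in \cite{leong2011}. There, replication is shown to be optimal among allocations with equal nonzero pieces when the budget is an integer multiple of the file size.

Noori, Soljanin and Ardakani \cite{noori} combined recovery and speed into one measure, the average service rate. For i.i.d.\ exponential waiting times and the same budgets, they proved that minimal spreading maximizes this rate among quasi-symmetric allocations, under fixed-size access \cite[Theorem~1]{noori} and probabilistic access \cite[Theorem~2]{noori}. The conclusion can fail if the waiting time scales with the amount of stored data \cite{peng2018,peng2021}.

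The proof in \cite{noori} starts from the formula for the mean of an exponential order statistic and bounds the resulting rate. It then writes down the distribution of the number of accessed nonempty nodes in each access model, and treats four sums by Vandermonde's convolution or the binomial theorem. The later version in \cite[Section~IV]{peng2021}, which is the simplest we know of, follows the same steps in harmonic number notation.

In this work, we count delivered blocks instead. A node that holds $x_i$ blocks and responds at rate $\mu$ supplies, on average, at most $\mu x_i$ blocks per unit time, while each request needs a whole file. This bounds the service rate by a \emph{linear} function of the allocation, whose average over the accessed set is fixed by the budget. Replication attains the bound. Neither the mean service time nor the distribution of the number of accessed nonempty nodes has to be computed, and quasi-symmetry plays no role.

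The tools are not new. Lemma~\ref{lem:node} is a standard Wald-type identity from the theory of point processes (see, e.g., \cite{bremaud}), which we prove directly. Bounding a rate through the time that servers spend on a request appears in \cite[Lemma~1]{joshi}, and averaging the stored data over subsets of nodes is used for other bounds in \cite{leong2012,leong2011}. For quasi-symmetric allocations, the inequality of Lemma~\ref{lem:set} reduces to that of \cite[Corollary~1]{noori}. Our contribution is to derive it node by node, for every allocation, in a form from which the theorem follows in one line.

Section~\ref{sec:model} fixes the model. The whole proof is in Sections~\ref{sec:analysis} and~\ref{sec:opt}, and Section~\ref{sec:conc} discusses its scope.

\section{System Model and Problem Definition}\label{sec:model}
We use the model of \cite{noori}, but allow arbitrary allocations.

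\subsection{Storage Model}
A file of $F$ blocks is encoded by a maximum distance separable code into $mF$ blocks, so that a collection of coded blocks determines the file exactly when it has at least $F$ members. The blocks are placed on the nodes $\mathcal{N}=\{1,\dots,N\}$, where $m$ is an integer and $1\le m\le N$. An \emph{allocation} $\x=(x_1,\dots,x_N)$ gives the number of blocks on each node, with
\[
0\le x_i\le F,\qquad \sum_{i=1}^N x_i=mF.
\]
Call node $i$ \emph{partial} if $0<x_i<F$. An allocation with no partial node stores the whole file on exactly $m$ nodes, and is called \emph{minimal spreading}. An allocation is \emph{quasi-symmetric}, with integer parameter $\alpha\ge1$, if every $x_i$ is $0$ or $F/\alpha$. Minimal spreading is the case $\alpha=1$.

\subsection{Data Access Model}
A request reaches a random set $\A\subseteq\mathcal{N}$, with distribution $P(\A)$. Under \emph{fixed-size access}, $\A$ is a uniformly random $r$-subset, where $1\le r\le N$. Under \emph{probabilistic access}, each node belongs to $\A$ independently with probability $1-p$. (In the latter model, \cite{noori} contacts only the nonempty nodes. This makes no difference, since empty nodes deliver nothing.)

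\subsection{Service Model}
An accessed node $i$ delivers all of its $x_i$ blocks after a waiting time $W_i$. The $W_i$ are exponential with mean $1/\mu$, and are independent of each other and of $\A$. The service time of a set $\A$ is
\begin{equation}\label{eq:tau}
\tau_{\A}=\min\Bigl\{t\ge0:\ \sum_{i\in\A}x_i\,\I\{W_i\le t\}\ge F\Bigr\},
\end{equation}
where $\I$ is the indicator function. If $\A$ holds fewer than $F$ blocks, then $\tau_{\A}=\infty$. Otherwise $0<\tau_{\A}\le\max_i W_i$, so $\tau_{\A}$ has a positive finite mean.

\subsection{Problem Definition}
The service rate of a fixed set $\A$ and the average service rate of the system are
\begin{equation}\label{eq:rate}
\mus(\x|\A)=\frac{1}{\E[\tau_{\A}]},\qquad
\mus(\x)=\sum_{\A\subseteq\mathcal{N}}P(\A)\,\mus(\x|\A),
\end{equation}
with $1/\infty=0$. For a quasi-symmetric allocation, $\mus(\x)$ is the quantity $\mus(\alpha)$ of \cite{noori}. The problem is to maximize $\mus(\x)$.

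\section{Analysis of $\mus(\x|\A)$}\label{sec:analysis}
Throughout this section, $\A$ is fixed and $\tau=\tau_{\A}$. We first show that the chance that a node responds in time is $\mu$ times the mean time spent waiting for it.

\begin{lem}\label{lem:node}
For every $i\in\A$,
\begin{equation}\label{eq:node}
\Pr(W_i\le\tau)=\mu\,\E[\min(W_i,\tau)].
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\sigma=\tau_{\A\setminus\{i\}}$, which is independent of $W_i$. Node $i$ adds nothing to the sum in \eqref{eq:tau} before time $W_i$, so if either $\tau$ or $\sigma$ is less than $W_i$, then $\tau=\sigma$. Hence, replacing $\tau$ by $\sigma$ changes neither side of \eqref{eq:node}. Conditioned on $\sigma=s\in[0,\infty]$, the two sides are $1-e^{-\mu s}$ and $\mu\int_0^s e^{-\mu t}\,dt$, which are equal.
\end{IEEEproof}

Counting the delivered blocks now gives the linear bound.

\begin{lem}\label{lem:set}
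For every allocation $\x$,
\begin{equation}\label{eq:set}
\mus(\x|\A)\le\frac{\mu}{F}\sum_{i\in\A}x_i,
\end{equation}
with equality if and only if $\A$ contains no partial node.
\end{lem}

\begin{IEEEproof}
If $\A$ holds fewer than $F$ blocks, the left side is zero and every nonempty node of $\A$ is partial, so the claim holds. Otherwise, at least $F$ blocks are delivered by time $\tau$. Taking expectations and using Lemma~\ref{lem:node},
\begin{align}
F&\le\sum_{i\in\A}x_i\Pr(W_i\le\tau)\nonumber\\
&=\mu\sum_{i\in\A}x_i\,\E[\min(W_i,\tau)]
\le\mu\,\E[\tau]\sum_{i\in\A}x_i,\label{eq:chain}
\end{align}
which is \eqref{eq:set}.

If no node of $\A$ is partial, the first nonempty node to respond completes the request. Almost surely, exactly $F$ blocks are then delivered, and $W_i\ge\tau$ whenever $x_i>0$. Thus, both inequalities in \eqref{eq:chain} are equalities. If some $i\in\A$ is partial, it responds first with probability $1/|\A|$, and then $W_i<\tau$. Thus, the last inequality is strict.
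\end{IEEEproof}

\section{Optimal Storage Allocation}\label{sec:opt}
It remains to average over the accessed set.

\begin{theo}\label{theo:main}
Consider a DSS with budget $mF$, for an integer $1\le m\le N$, and i.i.d.\ exponential waiting times of rate $\mu$. Suppose that each node is accessed with the same probability $q>0$. Then every allocation satisfies
\[
\mus(\x)\le m\mu q,
\]
with equality if and only if $\x$ is minimal spreading.
\end{theo}

\begin{IEEEproof}
By \eqref{eq:rate} and Lemma~\ref{lem:set},
\[
\mus(\x)\le\frac{\mu}{F}\sum_{i=1}^N x_i\Pr(i\in\A)=m\mu q.
\]
Equality holds if and only if no set with $P(\A)>0$ contains a partial node. Since $q>0$, this means that $\x$ has no partial node.
\end{IEEEproof}

The two theorems of \cite{noori}, together with the exact rates and strict inequalities found there, are special cases.

\subsection{Fixed-Size Access Model}
Here $q=r/N$. Hence, for every feasible $\alpha\ge2$,
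\[
\mus(\alpha)<\mus(1)=\mu\,\frac{mr}{N},
\]
which gives \cite[Theorem~1]{noori}.

As a numerical example, let $N=4$, $m=r=2$ and $\mu=1$, so that the bound equals $1$. The allocation $(F,F,0,0)$ attains it. The quasi-symmetric allocation $(\frac F2,\frac F2,\frac F2,\frac F2)$ always allows recovery, but has rate $2/3$. The allocation $(F,\frac F2,\frac F2,0)$, which is not quasi-symmetric, has rate $11/18$.

\subsection{Probabilistic Access Model}
Here $q=1-p$. Hence, for $p<1$ and every feasible $\alpha\ge2$,
\[
\mus(\alpha)<\mus(1)=m\mu(1-p).
\]
For $p=1$, every allocation has rate zero. This gives \cite[Theorem~2]{noori}.

The case $p=0$ says that, with all nodes available, every allocation has mean download time at least $1/(m\mu)$, and that replication attains this value. The derivation of \eqref{eq:chain} is valid for arbitrary real $x_i\ge0$, so the lower bound holds for all such allocations with $\sum_i x_i\le mF$. Leong, Dimakis and Ho \cite{leong2011} conjectured that the mean download time is always minimized by some allocation with equal nonzero pieces. Their conjecture therefore holds when the budget is an integer multiple of the file size. We do not settle it for other budgets.

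\section{Conclusion}\label{sec:conc}
With i.i.d.\ exponential waiting times, the service rate of a set of nodes is at most $\mu$ times the amount of data it holds, measured in files. When all nodes are equally likely to be accessed, the mean of that amount is the same for every allocation of the budget. When the budget is also an integer multiple of the file size, replication meets the bound and is therefore optimal among all allocations. The exponential law enters only through Lemma~\ref{lem:node}, so that identity is the step to revisit for other waiting time distributions.

\end{document}
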